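# APN-B: A Matrix-Free Projected Newton Method with Nearly Optimal Deterministic Complexity for Smooth Convex Bound-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present APN-B, an accelerated projected Newton method that minimizes a convex function of $n$ variables over a bounded box using gradients and Hessian-vector products. Derivatives are measured in the maximum norm defined by the box. Suppose that, on a fixed enlargement of the box, the objective is convex, its first four derivatives are bounded, and the fourth is Lipschitz continuous. After $k$ gradient evaluations, each followed by $l$ products, the error is $\mathcal O(k^{-4}+(kl)^{-2})$ up to a factor $\log^2(nk)$. Up to logarithms, accuracy $\varepsilon$ therefore takes $\varepsilon^{-1/4}$ Newton steps and $\varepsilon^{-1/2}$ products. To our knowledge, the best earlier rate of a second-order method without polynomial dependence on $n$ was $k^{-2}$, and the rate $k^{-4}$ required fourth-derivative tensors. For every Hölder smoothness order $s>2$, the same method attains $k^{-\min\{s-1,4\}}+(kl)^{-2}$ up to the same factor. We prove a matching lower bound, free of logarithms, for all deterministic methods when $n\ge 12k^2l^2$.

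**Key words.** projected Newton method, bound-constrained optimization, oracle complexity, multilinear Grothendieck inequality

**AMS subject classifications.** 49M15, 90C06, 90C25, 90C60

## 1. Introduction

We introduce APN-B, a matrix-free Newton method for the convex problem

$$
\min_x f(x)\quad\text{subject to}\quad x\in C, \tag{1.1}
$$

where $C\subset\mathbb R^n$ is a bounded box. Our starting point is PNKH-B, the projected Newton-Krylov method of Kan, Wu Fung, and Ruthotto [11]. It targets problems in which each gradient is costly and the Hessian can only be applied to vectors. Its authors want to keep both counts small, and they prefer Newton to quasi-Newton iterations because they expect to need fewer gradients. Their analysis gives no rate. We ask how small the two counts can be at the same time when $n$ is very large.

After removing fixed variables and rescaling, $C=[0,1]^n$. We write $\|\cdot\|$ for the maximum norm and for the norms it induces on multilinear forms,

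$$
\|B\|=\max\{|B[h_1,\dots,h_m]| : \|h_1\|,\dots,\|h_m\|\le1\}.
$$

We abbreviate $B[h,\dots,h]$ by $B[h]^m$ and $h^\top Mh$ by $\|h\|_M^2$. The box has diameter one in the maximum norm. Derivatives with respect to the coefficients of a discretized PDE often have mesh-independent bounds in this norm; see Example 1.

Fix a margin $\sigma\in(0,1/6]$ and let $\widehat C=[-\sigma,1+\sigma]^n$. For $s>2$, write $s=r+\nu$ with $r$ an integer and $\nu\in(0,1]$. The class $\mathcal F_s(L)$ consists of the convex functions $f\in C^r(\widehat C)$ such that, for all $x,y\in\widehat C$,

$$
\|\nabla^jf(x)\|\le L\quad(1\le j\le r),\qquad \|\nabla^rf(x)-\nabla^rf(y)\|\le L\|x-y\|^\nu. \tag{1.2}
$$

Thus $s=3$ means a Lipschitz Hessian and $s=5$ a Lipschitz fourth derivative.

A method has *budget* $(k,l)$ if it evaluates $f$ and $\nabla f$ at no more than $k$ points of $\widehat C$, computes at most $kl$ products with the Hessians at those points, and returns a point of $C$. All queries may be adaptive. We show that, for $n\ge12k^2l^2$, the smallest worst-case error on $\mathcal F_s(L)$ of a deterministic method with this budget is

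$$
L\left(\frac1{k^{\min\{s-1,\,4\}}}+\frac1{(kl)^2}\right), \tag{1.3}
$$

up to a factor $\log^2(nk)$ and constants depending on $s$ and $\sigma$. APN-B attains this rate without knowing $s$. It stores a fixed number of vectors and does $\mathcal O(n)$ additional work per product.

The proof has three ingredients. First, convexity absorbs the cubic Taylor term and lets us accelerate a damped Newton step, leaving a quartic error in each iteration. Bounding these errors separately gives only $k^{-3}$. Second, a variable diagonal metric keeps the sum of squared displacements of every coordinate logarithmic. Third, a multilinear Grothendieck inequality then bounds the sum of all $k$ quartic errors by a polylogarithmic multiple of the bound for one.

Section 2 reviews earlier work, and Section 3 describes the method. Sections 4 and 5 prove the upper and lower bounds in (1.3). Section 6 discusses limitations.

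## 2. Related Work

The standard solvers for (1.1) include two-metric projected Newton methods [3], L-BFGS-B [5], and one-metric methods such as PNKH-B [11], which project in the metric that defines the step. Global rates for convex problems can be grouped by the norm in which they measure smoothness.

In the Euclidean norm, Nesterov [15] showed that second-order methods benefit from a Lipschitz third derivative, because convexity controls the cubic term. We use this observation. Kamzolov and Gasnikov [10] obtained the rate $k^{-5}$ up to logarithms; see also [18]. The box has Euclidean diameter $\sqrt n$, so these bounds contain powers of $n$ under (1.2).

In the maximum norm, Guzmán and Nemirovski [9] proved that the conditional gradient rate $k^{-1}$ is nearly optimal for Lipschitz gradients. Doikov and Nesterov [7] obtained $k^{-p}$ using derivatives up to order $p$. Their inexact Newton method needs $\mathcal O(\varepsilon^{-1/2})$ outer steps and $\mathcal O(\varepsilon^{-1})$ inner steps, each of which applies the Hessian. Contreras, Guzmán, and Martínez-Rubio [6] proved nearly matching bounds when the oracle has the same order as the Hölder continuous derivative. This leaves open whether a Newton method can exploit smoothness beyond the order of its oracle. Up to logarithms, we halve both exponents of the Newton method in [7] on $\mathcal F_5(L)$, and we improve its outer rate for every $s>3$.

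A third group of methods attains $k^{-2}$ when one diagonal matrix dominates all Hessians [8, 12, 17]. We do not assume this, but we take the displacement-driven metric update and its logarithmic estimate from Ene, Nguyen, and Vladu [8]. Our inner loop is the accelerated scheme of Auslender and Teboulle [2], continued across subproblems as in gradient sliding [13]. The multilinear inequality is due to Blei [4] and Tonge [16].

**Example 1.** Let $A(x)=\sum_i x_iA_i$ be a stiffness matrix with conductivities $x\in[1,\kappa]^n$, where $\kappa>1$, $A_i\succeq0$, and $A(\mathbf 1)\succ0$. The energy $f(x)=b^\top A(x)^{-1}b$ is convex for $x>0$. With $\sigma=\min\{1/6,1/(2\kappa)\}$, every point of the enlarged box satisfies $x\ge\frac12\mathbf 1$. If $|h_i|\le\kappa-1$ for all $i$, then $A(x)^{-1/2}A(h)A(x)^{-1/2}$ has spectral norm at most $2\kappa$. Differentiating the inverse $j$ times gives $j!$ products of such matrices. After rescaling the box,

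$$
\|\nabla^jf\|\le 2\,j!\,(2\kappa)^j\,b^\top A(\mathbf 1)^{-1}b .
$$

Hence $f\in\mathcal F_5(L)$, where $L$ depends only on the contrast $\kappa$ and the energy of the homogeneous medium.

## 3. APN-B

We describe the outer iteration first, then the inner solver, and then a variant with exact projections.

### 3.1. Outline of APN-B

For $t\ge0$, define

$$
T_t=t+\frac{144}{\sigma},\qquad \theta_t=\frac{864}{T_t},\qquad a_t=\frac{T_{t+1}^6}{T_t}.
$$

Note that $\theta_t\le6\sigma\le1$. The method maintains points $x_t,v_t,p_t\in C$ and a positive diagonal matrix $E_t$. It linearizes at

$$
w_t=(1-\theta_t)x_t+\theta_tv_t.
$$

With $g_t=\nabla f(w_t)$ and $G_t=\nabla^2f(w_t)$, its quadratic model is

$$
q_t(z)=\frac{a_t}{12}\left(\theta_t\,g_t^\top(z-v_t)+\frac{\theta_t^2}{6}\|z-v_t\|_{G_t}^2\right). \tag{3.1}
$$

The Newton point $p_{t+1}$ approximately solves

$$
\min_{z\in C}\ q_t(z)+\tfrac12\|z-p_t\|_{E_t}^2. \tag{3.2}
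$$

**Algorithm 1 (APN-B).** Inputs: $x_0\in C$, a scale $\tau>0$, and integers $k,l\ge1$.

Set $v_0=p_0=z=x_0$ and $D=E_0=(\tau/n)I$. For $t=0,\dots,k-1$:

1. Form $w_t$ and evaluate $g_t$.
2. Run Algorithm 2 to obtain $p_{t+1}$ and to update $z$ and $D$.
3. Set $E_{t+1}=E_t\big(I+\frac12\operatorname{diag}(p_{t+1}-p_t)^2\big)$.
4. Set $v_{t+1}=v_t+\frac1{12}(p_{t+1}-v_t)$ and $x_{t+1}=x_t+\frac1{144}(w_t-x_t)$.

Output: $x_k$.

### 3.2. Matrix-Free Inner Solver

The inner solver has its own point $z$ and diagonal metric $D$. Both are passed from one subproblem to the next.

**Algorithm 2 (Inner solver for (3.2)).** Set $z_0=\bar z_0=z$ and $D_0=D$. For $j=1,\dots,l$, with $\alpha_j=\frac{2j}{l(l+1)}$ and $\gamma_j=\frac2{j+1}$, compute

$$
\begin{aligned}
y_j&=(1-\gamma_j)\bar z_{j-1}+\gamma_jz_{j-1},\\
z_j&=\arg\min_{z'\in C}\ \alpha_j\Big(\nabla q_t(y_j)^\top z'+\tfrac12\|z'-p_t\|_{E_t}^2\Big)+\tfrac12\|z'-z_{j-1}\|_{D_{j-1}}^2,\\
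\bar z_j&=(1-\gamma_j)\bar z_{j-1}+\gamma_jz_j,\\
D_j&=D_{j-1}\big(I+\tfrac12\operatorname{diag}(z_j-z_{j-1})^2\big).
\end{aligned}
$$

Output: $p_{t+1}=\bar z_l$, $z=z_l$, and $D=D_l$.

Each $\nabla q_t(y_j)$ costs one product with $G_t$. The point $z_j$ is obtained by clipping the entries of

$$
(\alpha_jE_t+D_{j-1})^{-1}\big(\alpha_jE_tp_t+D_{j-1}z_{j-1}-\alpha_j\nabla q_t(y_j)\big)
$$

to $[0,1]$. Hence APN-B has budget $(k,l)$, and all its iterates are feasible.

### 3.3. Exact Projections

We write $l=\infty$ for the variant that solves (3.2) exactly and leaves $z$ and $D$ unchanged. Let $H_t=\nabla^2q_t+E_t$. Then $p_{t+1}$ is the projection of $p_t-H_t^{-1}\nabla q_t(p_t)$ onto $C$ in the norm $\|\cdot\|_{H_t}$. This is a one-metric step in the terminology of [11].

## 4. Proof of the Global Rate

We state the main theorem first.

**Theorem 4.1 (Global Rate).** *Let $s>2$, $f\in\mathcal F_s(L)$, $\tau>0$, $k\ge1$, and $1\le l\le\infty$. Put $\Lambda=\ln\big(2nk(1+L/\tau)\big)$. For every $x_0\in C$, APN-B satisfies*

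$$
f(x_k)-\min_Cf\le c\left(\frac{L\Lambda^2}{k^{\min\{s-1,4\}}}+\frac{L\Lambda}{(kl)^2}+\frac{\tau}{k^5}\right),
$$

*where $c$ depends only on $\sigma$.*

The choice $\tau=L$ gives (1.3), and underestimating $L$ affects only the logarithm. For $s\ge5$ and $\varepsilon\le L/2$, taking $\tau=L$ and $l=k$ gives accuracy $\varepsilon$ with

$$
\mathcal O\Big((L/\varepsilon)^{1/4}\log^{1/2}(nL/\varepsilon)\Big)\ \text{gradients}\quad\text{and}\quad \mathcal O\Big((L/\varepsilon)^{1/2}\log(nL/\varepsilon)\Big)\ \text{products}.
$$

Since $\mathcal F_s(L)\subset\mathcal F_5(L)$ for $s>5$, we assume $2<s\le5$ in this section. Let $x_*$ solve (1.1), and put $F=f-f(x_*)$ and $\beta=1/144$. Define $Q_t=\nabla^4f(w_t)$ if $s>4$, and $Q_t=0$ otherwise.

The first two lemmas concern a single iteration. In them we drop the index $t$ where possible and write

$$
e=L\theta^s,\qquad \Delta(h)=f(w+h)-f(w)-g^\top h.
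$$

The function $\Delta$ is convex and nonnegative.

**Lemma 4.2 (Curvature Along a Line).** *If $\|h\|\le\theta$, then*

$$
\Delta(h/6)\le\tfrac1{36}\big(\|h\|_G^2+|Q[h]^4|+e\big). \tag{4.1}
$$

*If also $w+h\in C$ and $0\le b\le\beta$, then*

$$
\Delta(h)\ge\tfrac16\|h\|_G^2-e, \tag{4.2}
$$

$$
b\Delta(h)+\tfrac12\Delta(-2bh)\le11J+\tfrac{e}{36}, \tag{4.3}
$$

*where $J=(1-\beta)f(w+h)+\beta f(w)-f(w+(1-\beta)h)$.*

*Proof of Lemma 4.2.* Let $\psi(\xi)=\nabla^2f(w+\xi h)[h]^2$ for those $\xi\in[-1,1]$ with $w+\xi h\in\widehat C$. This interval contains $[-1/6,1/6]$ because $\theta\le6\sigma$. It contains $[0,1]$ if $w+h\in C$.

By (1.2), $\psi$ differs by at most $e$ from its Taylor polynomial of degree $r-2$ at zero. Adding $e$ to that polynomial gives a polynomial $P$ of degree at most two with

$$
0\le\psi\le P\le\psi+2e,\qquad P(0)=\|h\|_G^2+e,\qquad P''=Q[h]^4.
$$

For $0\le\xi\le1/6$, we have $\psi(\xi)\le P(\xi)+P(-\xi)=2P(0)+\xi^2Q[h]^4$. Substituting this into $\Delta(h/6)=\int_0^{1/6}(\frac16-\xi)\psi(\xi)\,d\xi$ proves (4.1).

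Now let $w+h\in C$. The following two formulas are exact for quadratics:

$$
\int_0^1(1-\xi)P\,d\xi=\frac{P(0)}6+\frac{P(\frac12)}3,\qquad I_P:=\int_0^1\xi(1-\xi)P\,d\xi=\frac{P(0)+8P(\frac12)+P(1)}{60}.
$$

Since $\Delta(h)=\int_0^1(1-\xi)\psi\,d\xi$ and $P\ge0$, they give (4.2) and $\Delta(h)\le10I_P$.

For $-2\beta\le\xi\le0$, Lagrange interpolation gives

$$
\begin{aligned}
P(\xi)&=(1-\xi)(1-2\xi)P(0)+4\xi(1-\xi)P(\tfrac12)+\xi(2\xi-1)P(1)\\
&\le2\big(P(0)+P(1)\big)\le120I_P.
\end{aligned}
$$

Thus $\frac12\Delta(-2bh)\le120\beta^2I_P\le\beta I_P$, and the left side of (4.3) is at most $11\beta I_P$. Finally,

$$
J=\int_0^1\min\{\beta\xi,(1-\beta)(1-\xi)\}\,\psi\,d\xi\ge\beta\int_0^1\xi(1-\xi)\psi\,d\xi\ge\beta\Big(I_P-\frac e3\Big).
$$

As $11\beta/3\le1/36$, this proves (4.3). ∎

**Lemma 4.3 (Descent).** *Let $\Phi_t=F(w_t)+11F(x_t)$ and $\delta_t=p_{t+1}-v_t$. Then*

$$
T_{t+1}^5\Phi_{t+1}\le T_t^5\Phi_t+q_t(p_{t+1})-q_t(x_*)+a_t\big(L\theta_t^s+\theta_t^4|Q_t[\delta_t]^4|\big). \tag{4.4}
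$$

*Proof of Lemma 4.3.* Put $h=x-w$, $h'=\theta\delta$, and $b=(1-\theta)\beta$. Both $h$ and $h'$ have norm at most $\theta$. The updates give $x_{t+1}=w+(1-\beta)h$ and

$$
\hat w:=(1-\theta)x_{t+1}+\theta v_{t+1}=w-bh+h'/12.
$$

We use the convexity of $\Delta$ and the identity $-g^\top h=F(w)-F(x)+\Delta(h)$ to obtain

$$
F(\hat w)\le F(w)+b\big(F(w)-F(x)\big)+b\Delta(h)+\tfrac12\Delta(-2bh)+\tfrac1{12}g^\top h'+\tfrac12\Delta(h'/6).
$$

Apply (4.3) to $h$ and (4.1) to $h'$. By (3.1), $\frac1{12}g^\top h'+\frac1{72}\|h'\|_G^2=q(p_{t+1})/a$. Therefore $\hat\Phi:=F(\hat w)+11F(x_{t+1})$ satisfies

$$
\hat\Phi\le(1+b+11\beta)F(w)+(11-11\beta-b)F(x)+\frac{q(p_{t+1})}a+|Q[h']^4|+\frac e{24}.
$$

Next apply (4.2) to the step $\theta(x_*-v)$, which leads from $w$ to $(1-\theta)x+\theta x_*\in C$. The value of $F$ there is at most $(1-\theta)F(x)$. Since $1/12=12\beta$, we get

$$
0\le12\beta\big((1-\theta)F(x)-F(w)+e\big)-\frac{q(x_*)}a.
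$$

When the last two inequalities are added, the coefficients of $F(w)$ and $F(x)$ become $1-\beta\theta$ and $11(1-\beta\theta)$. Hence

$$
\hat\Phi\le(1-\beta\theta)\Phi_t+\frac{q(p_{t+1})-q(x_*)}a+\theta^4|Q[\delta]^4|+e. \tag{4.5}
$$

Let $\rho=T_t/T_{t+1}$. Then $w_{t+1}=\rho\hat w+(1-\rho)x_{t+1}$. Since $F$ is convex and nonnegative on $C$,

$$
\Phi_{t+1}\le(2-\rho)\hat\Phi\le\hat\Phi/\rho,
$$

so that $T_{t+1}^5\Phi_{t+1}\le a_t\hat\Phi$. Moreover,

$$
a_t(1-\beta\theta_t)=T_t^5(1+1/T_t)^6(1-6/T_t)\le T_t^5.
$$

Multiplying (4.5) by $a_t$ proves the lemma. ∎

For a finite family of vectors $d_j\in\mathbb R^n$, we call $\max_i\sum_j(d_j)_i^2$ its *variation*. We also write

$$
\Gamma_M(y,y')=\tfrac12\big(\|x_*-y\|_M^2-\|x_*-y'\|_M^2-\|y'-y\|_M^2\big).
$$

In the next lemma, the final trace appears with a negative sign. This will let us bound the trace, and with it the variation.

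**Lemma 4.4 (Metric Growth).** *Let $y_0,\dots,y_N\in C$ and $d_j=y_j-y_{j-1}$. Let $M_0=(\tau/n)I$ and $M_j=M_{j-1}(I+\frac12\operatorname{diag}(d_j)^2)$. Then*

$$
\sum_{j=1}^N\Gamma_{M_{j-1}}(y_{j-1},y_j)\le\tau-\tfrac12\operatorname{tr}M_N,
$$

*and the variation of $(d_j)$ is at most $3\ln(n\operatorname{tr}M_N/\tau)$.*

*Proof of Lemma 4.4.* The diagonal matrices $M_j$ increase, and $\|x_*-y_j\|\le1$. Summation by parts therefore gives

$$
\sum_j\big(\|x_*-y_{j-1}\|_{M_{j-1}}^2-\|x_*-y_j\|_{M_{j-1}}^2\big)\le\operatorname{tr}M_N.
$$

The update gives $\sum_j\|d_j\|_{M_{j-1}}^2=2(\operatorname{tr}M_N-\tau)$, which proves the first claim. Since $\xi\le3\ln(1+\xi/2)$ on $[0,1]$, we also have $\sum_j(d_j)_i^2\le3\ln\big((M_N)_{ii}/(M_0)_{ii}\big)$ for every $i$. ∎

**Lemma 4.5 (Inner Solver).** *Let $d_{t,j}$ denote $z_j-z_{j-1}$ in outer iteration $t$. Let $S=\operatorname{tr}D+\operatorname{tr}E_k$ at termination. Then*

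$$
\sum_{t<k}\big(q_t(p_{t+1})-q_t(x_*)\big)\le2\tau-\frac S2+\frac1{l^2}\sum_{t<k}a_t\theta_t^2\sum_{j=1}^l\|d_{t,j}\|_{G_t}^2. \tag{4.6}
$$

*For $l=\infty$, the last term is absent.*

*Proof of Lemma 4.5.* Let $l$ be finite, fix $t$, and put $A_j=\sum_{i\le j}\alpha_i$. Then $A_0=0$, $A_l=1$, $\gamma_j=\alpha_j/A_j$, and $p_{t+1}=\sum_j\alpha_jz_j$.

Expand $q_t(\bar z_j)$ around $y_j$, noting that $\bar z_j-y_j=\gamma_jd_{t,j}$. The tangent at $y_j$ lies below $q_t$ at $\bar z_{j-1}$ and at $x_*$, so

$$
\begin{aligned}
A_j\big(q_t(\bar z_j)-q_t(x_*)\big)\le{}&A_{j-1}\big(q_t(\bar z_{j-1})-q_t(x_*)\big)\\
&+\alpha_j\nabla q_t(y_j)^\top(z_j-x_*)+\tfrac12\alpha_j\gamma_j\|d_{t,j}\|_{\nabla^2q_t}^2.
\end{aligned}
$$

Here $\frac12\alpha_j\gamma_j\le2/l^2$ and $\nabla^2q_t=a_t\theta_t^2G_t/36$. The optimality condition for $z_j$ gives

$$
\alpha_j\nabla q_t(y_j)^\top(z_j-x_*)\le\alpha_j\Gamma_{E_t}(p_t,z_j)+\Gamma_{D_{j-1}}(z_{j-1},z_j).
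$$

Sum over $j$ and use the concavity of $\Gamma$ in its second argument:

$$
q_t(p_{t+1})-q_t(x_*)\le\Gamma_{E_t}(p_t,p_{t+1})+\sum_j\Gamma_{D_{j-1}}(z_{j-1},z_j)+\frac{a_t\theta_t^2}{l^2}\sum_j\|d_{t,j}\|_{G_t}^2.
$$

For $l=\infty$, the optimality condition of (3.2) gives this inequality without the two sums. Now sum over $t$. Applying Lemma 4.4 to $(p_t)$ and to the concatenation of all inner sequences proves (4.6). ∎

The first part of the next lemma is the Blei-Tonge inequality [4, 16], with a constant that is not optimal. We include its known proof by truncation.

**Lemma 4.6 (Sums of Multilinear Forms).** *Let $m\ge2$, and let the finite family $(d_{t,j})$, $0\le t<k$, have variation at most $V$. Put $K=2m^mV^{m/2}$. Every $m$-linear form $B$ satisfies*

$$
\sum_{t,j}|B[d_{t,j}]^m|\le K\|B\|. \tag{4.7}
$$

*For $m$-linear forms $B_t$ and weights $0\le\omega_0\le\dots\le\omega_{k-1}$,*

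$$
\sum_{t,j}\omega_t|B_t[d_{t,j}]^m|\le K\Big(\omega_{k-1}\|B_{k-1}\|+\sum_{t<k-1}\omega_t\|B_{t+1}-B_t\|\Big). \tag{4.8}
$$

*Proof of Lemma 4.6.* For vectors in $\mathbb R^N$, let $\langle u^1,\dots,u^m\rangle$ be the sum of the entries of their entrywise product. Let $\kappa$ be the supremum of

$$
\Big|\sum_{i_1,\dots,i_m}B_{i_1\dots i_m}\langle u^1_{i_1},\dots,u^m_{i_m}\rangle\Big| \tag{4.9}
$$

over all $N$ and all vectors $u^p_i\in\mathbb R^N$ of Euclidean norm at most one. It is finite because each bracket has modulus at most one.

Let $\epsilon^1,\dots,\epsilon^{m-1}$ be independent and uniform in $\{\pm1\}^N$, and let $\epsilon^m$ be their entrywise product. For functions $X_p$ on $\{\pm1\}^N$ with Walsh coefficient vectors $\widehat X_p$, orthogonality of the characters gives

$$
\mathbb E\prod_{p=1}^mX_p(\epsilon^p)=\langle\widehat X_1,\dots,\widehat X_m\rangle. \tag{4.10}
$$

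Associate with each $u=u^p_i$ the function $X(\epsilon)=u^\top\epsilon$. Its coefficient vector is $u$ padded with zeros. Let $X'$ be $X$ clipped to $[-m,m]$. Then $\|X'\|_{L^2}\le1$. Since $|X-X'|\le X^2/(4m)$ and $\mathbb EX^4\le3$, we also have $\|X-X'\|_{L^2}\le1/(2m)$.

In (4.9), replace the coefficient vectors of the $X$ by those of the $X'$, one argument at a time. By Parseval's identity and the definition of $\kappa$, each of the $m$ replacements changes the sum by at most $\kappa/(2m)$. By (4.10), the final sum is an average of values of $B$ at vectors of maximum norm at most $m$. Hence $\kappa\le m^m\|B\|+\kappa/2$, that is, $\kappa\le2m^m\|B\|$.

For $V>0$, take $u_i^p=V^{-1/2}\big((d_{t,j})_i\big)_{t,j}$ and insert the signs of $B[d_{t,j}]^m$ into the first argument. This proves (4.7), which is trivial for $V=0$.

For (4.8), write $B_t=B_{k-1}-\sum_{i=t}^{k-2}(B_{i+1}-B_i)$. Use $\omega_t\le\omega_i$ for $t\le i$, and apply (4.7) to $B_{k-1}$ and to each difference. ∎

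We can now combine the lemmas.

*Proof of Theorem 4.1.* Below, $c$ denotes constants that depend only on $\sigma$. We have $a_t\le cT_t^5$ and $k\le T_k\le ck$. The gradient bound in (1.2) gives $\Phi_0=12F(x_0)\le12L$. Summing (4.4) and inserting (4.6) yields

$$
T_k^5\Phi_k+\frac S2\le2\tau+cLk^{6-s}+c\sum_{t<k}T_t|Q_t[\delta_t]^4|+\frac c{l^2}\sum_{t<k}T_t^3\sum_j\|d_{t,j}\|_{G_t}^2. \tag{4.11}
$$

Set $V=3\ln(nS/\tau)$. Since $S\ge2\tau$, we have $V\ge1$. By Lemma 4.4, the families $(d_{t,j})$ and $(p_{t+1}-p_t)$ have variation at most $V$. With $\delta_{-1}=0$, the update of $v_t$ gives

$$
\delta_t=(p_{t+1}-p_t)+\tfrac{11}{12}\delta_{t-1}.
$$

The triangle inequality in $\ell_2$, applied to each coordinate, shows that $(\delta_t)$ has variation at most $144V$.

Both $w_t$ and $w_{t+1}$ lie within $\theta_t$ of $x_{t+1}$, so $\|w_{t+1}-w_t\|\le2\theta_t$. By (1.2),

$$
\|G_{t+1}-G_t\|\le cLT_t^{-\min\{1,s-2\}},\qquad\|Q_{t+1}-Q_t\|\le cLT_t^{4-s}.
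$$

Apply (4.8) with $m=4$ and $\omega_t=T_t$, and then with $m=2$ and $\omega_t=T_t^3$. Since $s\le5$, we obtain

$$
\sum_{t<k}T_t|Q_t[\delta_t]^4|\le cLV^2k^{6-s},\qquad\sum_{t<k}T_t^3\sum_j\|d_{t,j}\|_{G_t}^2\le cLV\big(k^3+k^{6-s}\big).
$$

Thus (4.11) becomes

$$
k^5\Phi_k+\frac S2\le c\Big(\tau+LV^2k^{6-s}+\frac{LVk^3}{l^2}\Big). \tag{4.12}
$$

It remains to bound $V$. Since $\Phi_k\ge0$ and $s>2$, inequality (4.12) implies

$$
\exp(V/3)=nS/\tau\le c\,nk^4(1+L/\tau)V^2.
$$

Because $V^2\le c\exp(V/6)$, it follows that $V\le c\Lambda$. Substituting this into (4.12) and using $F(x_k)\le\Phi_k$ completes the proof. ∎

## 5. Lower Bounds

We show that both terms in (1.3) are necessary for deterministic methods.

**Theorem 5.1 (Optimality).** *Let $s>2$, $k,l\ge1$, and $n\ge12k^2l^2$. For every deterministic method with budget $(k,l)$, there is an $f\in\mathcal F_s(L)$ for which its output $x$ satisfies*

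$$
f(x)-\min_Cf\ge c_sL\left(\frac1{k^{\min\{s-1,4\}}}+\frac1{(kl)^2}\right),
$$

*where $c_s>0$ depends only on $s$. The first term remains a lower bound if the full second and third derivatives are supplied at every evaluation point.*

We use three resisting oracles in the sense of [14]. The first follows [9], with a different smoothing that avoids the logarithmic losses in [6, 9]. The other two adapt the usual polynomial chains [1, 14] to the box. We count the output as the last query and add dummy queries if the method stops early.

### 5.1. Instance 1: A Smoothed Maximum

Fix a convex $\varphi\in C^\infty(\mathbb R)$ with $\varphi(\xi)=0$ for $\xi\le-1$ and $\varphi(\xi)=\xi$ for $\xi\ge1$. For $y\in\mathbb R^N$, define

$$
M_1=y_1,\qquad\zeta_t=y_t-M_{t-1}+2,\qquad M_t=M_{t-1}-2+\varphi(\zeta_t),
$$

and let $\Psi=\ln Z$, where $Z=\sum_{t=1}^N\exp(M_t)$.

**Lemma 5.2 (Local Smoothing).** *The function $\Psi$ is convex and has the following properties.*

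1. *$\max_ty_t\le\Psi(y)\le\max_ty_t+\ln N$.*
2. *On the open set where $y_t<y_j-3(t-j)$ for all $t>j$, it is a function of $y_1,\dots,y_j$ alone.*
3. *For each $j\ge1$, $\|\nabla^j\Psi\|\le c_j$ with $c_j$ independent of $N$.*

*Proof of Lemma 5.2.* The map $(a,b)\mapsto b+\varphi(a-b)$ is convex, nondecreasing in both arguments, and at least $a$. It equals $a$ when $b=a-2$. By induction, $M_t$ is convex and $y_t\le M_t\le\max_iy_i$. This proves convexity and property 1.

On the set in property 2, induction gives $\zeta_t<-1$ and $M_t=M_j-2(t-j)$ for $t>j$.

For property 3, fix $y$. Call $t$ a reset if $t=1$ or $\zeta_t\ge1$, and let $b_t$ be the distance from $t$ to the last reset at or before it. Each $\nabla M_t$ is a probability vector. For $j\ge2$, the chain rule gives

$$
\nabla^jM_t=(1-\varphi'(\zeta_t))\nabla^jM_{t-1}+R_{t,j}.
$$

Each term of $R_{t,j}$ is $\varphi^{(i)}(\zeta_t)$, for some $i\ge2$, times a product of $i$ derivatives of $\zeta_t$ whose orders sum to $j$. In particular, $\nabla^jM_t=0$ at a reset. Induction on $j$ gives $\|R_{t,j}\|\le c_j(1+b_t)^{j-2}$ and, by summing from the last reset, $\|\nabla^jM_t\|\le c_j(1+b_t)^{j-1}$.

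If $t$ is not a reset, then $M_t\le M_{t-1}-1$. Therefore

$$
\|\nabla^jZ\|\le c_j'\sum_t(1+b_t)^j\exp(-b_t)\exp(M_{t-b_t})\le c_j''Z.
$$

Applying the chain rule to $\ln Z$ proves property 3. ∎

Let $N=k+1$. At the $j$th query point $x^j$, choose an unused index $i_j$ that maximizes $|2x^j_i-1|$. Choose a sign $\epsilon_j$ with $\epsilon_j(2x^j_{i_j}-1)\ge0$. Define

$$
f(x)=\lambda\Psi(y(x)),\qquad y_t(x)=6N\epsilon_t(2x_{i_t}-1)-4t.
$$

For $t>j$, we have $y_t(x^j)\le y_j(x^j)-4(t-j)$. By property 2, all derivatives at $x^j$ are determined by the first $j$ choices, so the oracle is consistent.

By property 1, $f(x^N)\ge-4N\lambda$ and $\min_Cf\le(-6N+\ln N)\lambda$. The error is thus at least $N\lambda$.

By property 3, the derivatives of order $j\le r+1$ have norm at most $C_s\lambda N^j$. Consequently,

$$
\|\nabla^rf(x)-\nabla^rf(x')\|\le2C_s\lambda N^r\min\{1,N\|x-x'\|\}\le2C_s\lambda N^s\|x-x'\|^\nu.
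$$

With $\lambda=L/(2C_sN^s)$, we have $f\in\mathcal F_s(L)$, and the error is at least $c_sLk^{1-s}$.

### 5.2. Instance 2: A Quartic Chain

For $m\in\{2,4\}$, take $N$ disjoint blocks of $N+1$ coordinates. Let $u_t$ be supported on block $t$ with $\|u_t\|_1=1$, and set

$$
f(x)=\lambda\sum_{t=1}^N(y_{t-1}-y_t)^m,\qquad y_0=1,\qquad y_t=u_t^\top(2x-\mathbf 1). \tag{5.1}
$$

On $\widehat C$, all derivatives of this convex polynomial have norm at most an absolute constant times $\lambda N$. Hence $f\in\mathcal F_s(L)$ for every $s$ when $\lambda=cL/N$ with a small absolute constant $c$.

The minimum over $C$ is zero, because all $y_t$ can be made equal to one. If $y_N=0$, the differences in (5.1) sum to one, and Jensen's inequality gives

$$
f(x)\ge\lambda N^{1-m}=cLN^{-m}. \tag{5.2}
$$

Take $m=4$ and $N=k+1$. After the $j$th query point $x^j$, choose $u_j$ orthogonal to $2x^i-\mathbf 1$ for all $i\le j$. This is possible because its block has more than $j$ coordinates.

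Then $y_t(x^j)=0$ for $t\ge j$. The summands with $t>j$ vanish at $x^j$ together with their first three derivatives, so the answers depend only on $u_1,\dots,u_j$. At the output, $y_N=0$, and (5.2) gives an error of at least $cLk^{-4}$.

### 5.3. Instance 3: A Quadratic Chain

Take $m=2$ in (5.1) and count every evaluation and every product as a query. Then $N=k+kl+1\le3kl$, so the construction needs $N(N+1)\le12k^2l^2$ coordinates.

Represent an evaluation at $x$ by the vector $2x-\mathbf 1$, and a product with $h$ by the vector $h$. Choose $u_j$ orthogonal to the first $j$ of these vectors. The summands with $t>j$ contribute nothing to the $j$th answer, so the oracle is consistent. Again $y_N=0$ at the output, and (5.2) gives an error of at least $cL(kl)^{-2}$.

*Proof of Theorem 5.1.* The largest of the three errors is at least a constant times the stated sum. Instances 1 and 2 allow full second and third derivatives at the evaluation points. ∎

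## 6. Conclusion

We determined, up to a factor $\log^2(nk)$, the best deterministic trade-off between Newton steps and Hessian-vector products on the convex classes $\mathcal F_s(L)$ in high dimension. For $s\ge5$, about $\varepsilon^{-1/4}$ Newton steps with about $\varepsilon^{-1/4}$ products each suffice. Neither further smoothness nor access to third derivatives lowers the exponent for the number of steps.

Instance 3 shows that a deterministic method using only values and gradients needs order $\varepsilon^{-1/2}$ evaluations on the same class. This supports the preference for Newton over quasi-Newton iterations in [11], provided a product is much cheaper than a new evaluation. If the two cost the same, the totals agree up to logarithms.

The results assume finite bounds, exact Hessian products, and convexity on a neighborhood of the box. They do not cover the nonconvex data-fitting problems in [11]. Our constants are large, and we make no claim about practical speed. We leave open whether the logarithm of $n$ can be removed and whether randomization can beat $k^{-4}$ when $s>5$.
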